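# Online Feature Selection with Drifting Coefficients: One Window per Feature and the Price of Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Online regression methods adapt to drift by forgetting old observations, which hides weak features that only the whole stream can reveal. This paper shows that the two goals can be met together. The setting is a linear model with Gaussian noise and deterministic, $\ell_1$-bounded coefficient paths. The features are i.i.d. and bounded, have bounded kurtosis, and their inverse second-moment matrix has rows of bounded $\ell_1$ norm.

A one-pass method with $\mathcal O(p\log^2(pn))$ memory is proposed. It does not know the drift and never estimates the covariance. For each coefficient it attains the best trade-off, over window lengths $N\gtrsim\log(pn)$, between the variation of that coefficient and $\tau\sqrt{\log(pn)/N}$. The other coefficients enter only through the effective noise $\tau$, which includes a burn-in term.

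The price of drift is then determined. Suppose that $k\le p/2$ coefficients drift with given moduli of continuity, each by at most the noise level $\sigma$ per step in root mean square. Let $\tau_*$ be the smallest noise level, not below $\sigma$, at which their individually optimal forgetting factors sum to at most one. For well-conditioned features, and $n$ beyond the burn-in and at most polynomial in $p$, the minimax signal strength for selecting a constant coefficient is of order $\tau_*\sqrt{\log(p)/n}$. The lower bound holds for offline procedures as well.

## 1 Introduction

In many applications a model has to be learned from a stream while the relation between the features and the response changes. Observations $(\mathbf x_t,y_t)\in\mathbb R^p\times\mathbb R$ arrive one at a time and follow

$$y_t=\mathbf x_t^T\boldsymbol\beta_t+\epsilon_t,\qquad t=1,\dots,n.\tag{1}$$

Sun et al. (2018) showed that several offline feature selectors can be computed from running averages of $\mathbf x_t\mathbf x_t^T$ and $y_t\mathbf x_t$. They proved support recovery when $\boldsymbol\beta_t$ is constant. For drifting coefficients they update every average with a common forgetting factor $\alpha$,

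$$\mu\leftarrow(1-\alpha)\mu+\alpha\cdot(\text{new term}).\tag{2}$$

They observe that too much adaptation makes weak coefficients unrecoverable, and they leave the theory of drift open.

The usual bias–variance calculation explains the difficulty. A coefficient that moves by $\delta$ per step is estimated with error about $\delta/\alpha+\sigma\sqrt\alpha$, which is smallest at $\alpha\approx(\delta/\sigma)^{2/3}$. With this $\alpha$, a constant coefficient also has error about $(\delta\sigma^2)^{1/3}$, however long the stream is.

Three lines of research are related to this problem. The first is streaming sparse regression (Steinhardt et al., 2014; Shen et al., 2026; Yang and Sun, 2026), where the coefficients are fixed. The second is prediction under drift (Baby and Wang, 2022; Jacobsen and Cutkosky, 2024; Brock and Nagler, 2026; Wang et al., 2026). Its guarantees concern the total loss, which is dominated by the drifting coefficients and says little about a weak one. Learning a separate step size for each feature goes back at least to Sutton (1992).

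The third and closest line is offline estimation of varying-coefficient models. Fan and Zhang (1999) showed, asymptotically and for fixed $p$, that a smooth coefficient can be estimated as if the rougher ones were known. Klopp and Pensky (2015) studied sparse high-dimensional models with coefficients of different smoothness, for the risk summed over all coefficients. Table 1 gives an overview.

**Table 1.** Guarantees of the proposed and earlier methods, each under its own assumptions.

| Method | Memory | Guarantee under drift |
|---|---|---|
| Sun et al. (2018) | $\mathcal O(p^2)$ | None |
| Steinhardt et al. (2014) | $\mathcal O(p)$ | None |
| Jacobsen and Cutkosky (2024) | $\mathcal O(p^2)$ per discount factor | Total prediction loss |
| Fan and Zhang (1999) | Offline | One coefficient, fixed $p$ |
| Klopp and Pensky (2015) | Offline | Summed risk |
| This paper | $\mathcal O(p\log^2(pn))$ | Every coefficient, $p\gg n$ allowed |

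These results leave two questions. Can an online method give each feature its own window when the features are correlated? How much does the drift of some coefficients obstruct the selection of others?

Under the assumptions of Section 2, Theorem 4.1 answers the first question with an oracle inequality for each coefficient. Corollary 4.2 answers the second up to constants, in the regime described in the abstract. For example, when the drifting coefficients have speeds $\delta_1,\dots,\delta_k\le\sigma$, the noise level $\sigma$ in the static selection threshold is replaced by

$$\tau_*=\max\Big\{\sigma,\ \Big(\sum_j\delta_j^{2/3}\Big)^{3/2}\Big\}.$$

Thus $k$ equal speeds cost only a constant factor up to $\sigma k^{-3/2}$, and beyond that they obstruct every procedure. To our knowledge, neither result was known.

Several ingredients are borrowed.

- The tracker uses quadratic surrogate losses, as in Baby and Wang (2022), and the treatment of constraints of Cutkosky and Orabona (2018).
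- The corrector is the $q$-norm least-mean-squares filter of Kivinen et al. (2006), and Proposition 3.1 is a form of their analysis. Here the filter removes bias without a covariance estimate. This use is related to iterate averaging (Polyak and Juditsky, 1992) and gradient equilibrium (Angelopoulos et al., 2025).
- The window rule is a variant of those of Lepski (1990) and Goldenshluger and Nemirovski (1997).

Section 2 describes the setting, Section 3 the method, and Section 4 the guarantees. Section 5 discusses the limitations. The remaining proofs are in the supplementary material at the end.

## 2 Setup and Notation

Vectors are lowercase bold and matrices are uppercase bold. The Euclidean norm is $\|\cdot\|$, and $\mathbb E_{t-1}$ is the expectation given the first $t-1$ observations. The letter $C$ denotes absolute constants. Put $\boldsymbol\Sigma=\mathbb E\,\mathbf x_t\mathbf x_t^T$ and $\|\mathbf v\|_\Sigma^2=\mathbf v^T\boldsymbol\Sigma\mathbf v$.

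### 2.1 Assumptions

Let $p,n\ge2$. The method is given $n$ and three bounds $K$, $\kappa\ge3$ and $R>0$. Define

$$L=\lceil10\log(Kpn)\rceil,\qquad N_0=5000\,\kappa L.$$

- **(A1)** The $\mathbf x_t$ are i.i.d. in $[-1,1]^p$. The matrix $\boldsymbol\Sigma$ is invertible, every row of $\boldsymbol\Sigma^{-1}$ has $\ell_1$ norm at most $K$, and $\mathbb E(\mathbf x_t^T\mathbf v)^4\le\kappa\|\mathbf v\|_\Sigma^4$ for all $\mathbf v$.
- **(A2)** The $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$, independent of the features, and $\sigma\sqrt{2L}\le R$.
- **(A3)** The $\boldsymbol\beta_t$ are deterministic and $\|\boldsymbol\beta_t\|_1\le R$.

Assumption (A1) implies $K\ge1$ and $\|\mathbf v\|^2\le K\|\mathbf v\|_\Sigma^2$. It allows strong correlation. The matrix with all correlations equal to $1/2$, used in the simulations of Sun et al., has $K<4$ for every $p$.

### 2.2 Effective Noise

The variation of coefficient $j$ over the last $N$ steps is

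$$\operatorname{osc}_j(t,N)=\max_{t-N<i\le t}|\beta_{ij}-\beta_{tj}|.$$

Let $I$ be an interval of times. A *proxy* is a path $(\mathbf u_i)_{i\in I}$ with $\|\mathbf u_i\|_1\le R$. Let $k(\mathbf u)$ count its coordinates that are not identically zero, and let $V_j(\mathbf u)=\sum_{i-1,i\in I}(u_{ij}-u_{i-1,j})^2$. The effective noise on $I$ is

$$\tau_I^2=\sigma^2+\frac1{|I|}\min_{\mathbf u}\Big\{\sum_{i\in I}\|\boldsymbol\beta_i-\mathbf u_i\|_\Sigma^2+K\Big(\sum_jV_j(\mathbf u)^{1/3}\Big)^3+K\big(1+k(\mathbf u)\big)R^2L\Big\}.\tag{3}$$

The last term is a burn-in cost. Restricting a proxy to a subinterval shows that $|I|\tau_I^2$ is nondecreasing in $I$.

### 2.3 Drift Profiles

A *profile* $\omega$ consists of $k\ge1$ functions $\omega_j:[1,\infty)\to(0,\infty)$. Each $\omega_j(d)$ is nondecreasing, $\omega_j(d)/d$ is nonincreasing, and $\omega_j(1)\le\sigma$. Such functions are continuous. A scalar path $f$ *follows* $\omega_j$ if

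$$\sum_{t=1}^{n-d}(f_{t+d}-f_t)^2\le n\,\omega_j(d)^2,\qquad d=1,\dots,n-1.$$

The class $\mathcal B(\omega,R)$ contains the coefficient paths with the following properties:

- there are $k$ distinct coordinates that follow $\omega_1,\dots,\omega_k$, respectively;
- the other coordinates are constant in time, and at most $k$ of them are nonzero;
- $\sum_j\max_t|\beta_{tj}|\le R$.

For $\tau\ge\sigma$, let $N_j(\tau)\ge1$ solve $N\omega_j(N)^2=\tau^2$. This window balances drift and noise for a single coefficient observed at noise level $\tau$, so $1/N_j(\tau)$ is the corresponding forgetting factor. Define

$$\tau_*=\min\Big\{\tau\ge\sigma:\ \sum_{j=1}^k\frac1{N_j(\tau)}\le1\Big\}.\tag{4}$$

If $\omega_j(d)=\delta_jd^s$ with $0\le s\le1$, then $\tau_*=\max\{\sigma,\|\boldsymbol\delta\|_{2/(2s+1)}\}$. Steady motion ($s=1$) is therefore measured in $\ell_{2/3}$, diffusive motion ($s=1/2$) in $\ell_1$, and jitter ($s=0$) in $\ell_2$.

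## 3 Methods

The method has three parts. A tracker removes most of the signal from the response. A corrector turns the residuals on a window into an interval for every coefficient. A clipping rule then combines the windows, separately for each feature.

### 3.1 The Tracker

The tracker applies update (2) to a pseudo-response for each feature, and each feature mixes over its own forgetting factors.

**Algorithm 1 (Tracker).** Let $Z=50KR$. For each $j$ and each $\alpha\in\{0,2^{-1},\dots,2^{-L}\}$, initialize $\mu_j^\alpha=0$. Initialize the weights to $\pi_j^0=1-1/p$ and $\pi_j^\alpha=1/(pL)$ for $\alpha>0$. At time $t$:

1. Set $v_{tj}=\sum_\alpha\pi_j^\alpha\mu_j^\alpha$ and $\mathbf w_t=\mathbf v_t/\max\{1,\|\mathbf v_t\|_1/R\}$.
2. Observe $(\mathbf x_t,y_t)$ and set $r_t=y_t-\mathbf x_t^T\mathbf w_t$.
3. Set $\mathbf g_t=r_t\mathbf x_t-|r_t|\operatorname{sign}(\mathbf v_t)\mathbf 1\{\|\mathbf v_t\|_1>R\}$ and $\mathbf z_t=\mathbf w_t+8K\mathbf g_t$.
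4. Multiply $\pi_j^\alpha$ by $\exp\{-(\mu_j^\alpha-z_{tj})^2/(8Z^2)\}$ and normalize over $\alpha$.
5. Update $\mu_j^\alpha\leftarrow(1-\alpha)\mu_j^\alpha+\alpha z_{tj}$.

### 3.2 The Corrector

Small residuals do not make the individual coordinates of $\mathbf w_t$ accurate, because the lag in one coefficient leaks into correlated features. The corrector removes this leakage on average over a window.

**Algorithm 2 (Corrector).** The input is the output $(\mathbf w_t,r_t)$ of a tracker. Let $\Phi(\boldsymbol\theta)=\frac12\|\boldsymbol\theta\|_L^2$, where $\|\cdot\|_L$ is the $\ell_q$ norm with $q=L$. Initialize $\boldsymbol\theta=\mathbf 0$. At time $t$:

1. Set $\mathbf c_t=\nabla\Phi(\boldsymbol\theta)/(2L)$ and $\mathbf m_t=\mathbf w_t+\mathbf c_t$.
2. Set $\tilde r_t=r_t-\mathbf x_t^T\mathbf c_t$ and update $\boldsymbol\theta\leftarrow\boldsymbol\theta+\tilde r_t\mathbf x_t$.

After a window $I$ of length $N$, report the intervals $[\bar m_j-h_j,\bar m_j+h_j]$, where

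$$\bar m_j=\frac1N\sum_Im_{ij},\qquad S_r=\sum_Ir_i^2,\qquad S_j=\sum_I(m_{ij}-\bar m_j)^2,$$

$$h_j=\frac{140\sqrt{\kappa L}}N\Big(K\sqrt{S_r}+\sqrt{S_j}+\frac R{\sqrt n}\Big).$$

The corrected residuals are nearly orthogonal to all features at once.

**Proposition 3.1.** *For any data with $\|\mathbf x_i\|_\infty\le1$,*

$$\Big\|\sum_I\tilde r_i\mathbf x_i\Big\|_\infty^2\le2LS_r,\qquad\sum_I(\mathbf x_i^T\mathbf c_i)^2\le S_r,\qquad\max_I\|\mathbf c_i\|_1^2\le S_r/L.$$

*Proof.* The function $\Phi$ is $(L-1)$-smooth with respect to $\|\cdot\|_L$, and $\|\mathbf x_i\|_L^2\le p^{2/L}\le2$. Hence step $i$ increases $\Phi$ by at most

$$2L\tilde r_i\,\mathbf x_i^T\mathbf c_i+L\tilde r_i^2=L\{r_i^2-(\mathbf x_i^T\mathbf c_i)^2\}.$$

Summing gives $\|\boldsymbol\theta\|_L^2+2L\sum(\mathbf x_i^T\mathbf c_i)^2\le2L\sum r_i^2$ at every stage, which proves the first two claims. The dual norm of $\nabla\Phi(\boldsymbol\theta)$ equals $\|\boldsymbol\theta\|_L$. Hölder's inequality then gives $\|\mathbf c_i\|_1^2\le p^{2/L}\|\boldsymbol\theta\|_L^2/(2L)^2\le S_r/L$. ∎

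### 3.3 Online Feature-wise Forgetting

**Algorithm 3 (Online Feature-wise Forgetting, OFF).** Run one permanent tracker from time 1. For each integer $0\le\ell\le\log_2n$, start a *unit* at times $1,2^\ell+1,2\cdot2^\ell+1,\dots$, and retire it after $2^{\ell+1}$ observations. A unit holds a fresh tracker and two correctors. One corrector is attached to the fresh tracker and the other to the permanent tracker.

After observation $t$, do the following for each feature $j$:

1. List the intervals of all live correctors whose windows have length at least $N_0$, from the longest window to the shortest.
2. Start from the value $0$ and project it onto these intervals in turn.
3. Output the result as $\hat\beta_{tj}$. Select feature $j$ if $\hat\beta_{tj}\ne0$.

### 3.4 Memory and Computational Complexity

There are $\mathcal O(\log n)$ live units, and each stores $\mathcal O(pL)$ running sums, averages and weights. The memory and the number of arithmetic operations per observation are both $\mathcal O(pL^2)$. No $p\times p$ matrix is formed. The method is not given $\sigma$, the sparsity or the drift.

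## 4 Theoretical Analysis

Guarantees for the tracker and the corrector are stated first. Both assume (A1)–(A3). For a tracker, put $\mathcal E_i=r_i^2+\mathbb E_{i-1}r_i^2$. Let $\mathcal N$ be the event $\max_t|\epsilon_t|\le R$.

**Proposition 4.1 (Residuals of the Tracker).** *Fix an interval $I$ and start a tracker at its first point. On $\mathcal N$, outside an event of probability at most $2e^{-L}$,*

$$\sum_I\mathcal E_i\le C|I|\tau_I^2.$$

**Proposition 4.2 (Intervals of the Corrector).** *Fix $I=[t-N+1,t]$ with $N\ge N_0$. Run a corrector on $I$, attached to a tracker started at a fixed time no later than the start of $I$. On $\mathcal N$, outside an event of probability at most $(2p+1)(L+1)e^{-L}$, every $j$ satisfies*

$$|\bar m_j-\beta_{tj}|\le h_j+3\operatorname{osc}_j(t,N),$$

$$h_j\le2\operatorname{osc}_j(t,N)+\frac{CK}N\sqrt{\kappa L\Big(\sum_I\mathcal E_i+\frac{R^2}n\Big)}.$$

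**Theorem 4.1 (Oracle Inequality for Every Feature).** *Under (A1)–(A3), with probability at least $1-(pn)^{-3}$, the output of OFF has the following properties.*

*a) If $\beta_{ij}=0$ for all $i\le t$, then $\hat\beta_{tj}=0$.*

*b) For all $t\le n$, all $j$, and all integers $N$ with $4N_0\le N\le t$,*

$$|\hat\beta_{tj}-\beta_{tj}|\le C\Big\{\operatorname{osc}_j(t,N)+K\,\tau_{[t-N+1,t]}\sqrt{\frac{\kappa L}N}\Big\}.\tag{5}$$

*c) For every $\gamma\in(0,1)$, at all but at most $\gamma n$ times $t$, inequality (5) holds for all such $j$ and $N$ with $\tau_{[t-N+1,t]}$ replaced by $\tau_{[1,n]}/\sqrt\gamma$.*

The window in (5) can be optimized separately for each feature. A constant coefficient takes $N=t$. In the same run, a coefficient that moves by at most $\delta$ per step has error at most

$$C\big(\delta K^2\kappa L\,\tau_{[1,n]}^2/\gamma\big)^{1/3}$$

at the times covered by part c), provided its balancing window lies in $[4N_0,t]$.

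Part b) holds at all times but pays the burn-in cost within the window. Part c) pays it once for the whole stream. It is therefore useful even for windows that contain fewer observations than there are active features.

**Corollary 4.1 (Recovery of Weak Constant Features).** *Assume (A1)–(A3) and $\lambda_{\max}(\boldsymbol\Sigma)\le\Lambda$. Let $\boldsymbol\beta\in\mathcal B(\omega,R)$ and*

$$n\ge\max\{4N_0,\ kLR^2/\tau_*^2\}.\tag{6}$$

*Then $\tau_{[1,n]}^2\le(8K+2\Lambda)\tau_*^2$. With probability at least $1-(pn)^{-3}$, at time $n$ OFF selects no identically zero feature, and it selects with the correct sign every constant coefficient with*

$$|\beta_j|>CK\sqrt{\kappa(K+\Lambda)}\;\tau_*\sqrt{L/n}.$$

*If every $\omega_j(d)=\delta_jd$, the condition on $\lambda_{\max}$ and the terms in $\Lambda$ can be omitted.*

The next theorem shows that the drift acts as noise of level $\tau_*$ for every procedure, regardless of memory or computation.

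**Theorem 4.2 (Lower Bound).** *Let the $x_{tj}$ be independent uniform signs and let the noise be i.i.d. $N(0,\sigma^2)$, independent of them. Fix a profile $\omega$, and suppose that*

$$p\ge k+256,\qquad n\ge2k\log(8k),\qquad R\ge\tau_*\sqrt{k\log(nk)}.$$

*Fix a path $\mathbf b\in\mathbb R^n$ with $\|\mathbf b\|_\infty\le R/2$ and*

$$\|\mathbf b\|^2\le10^{-9}\,\tau_*^2\log(p-k).$$

*Consider the models in which coordinates $1,\dots,k$ follow the profile with $\sum_{j\le k}\max_t|\beta_{tj}|\le R/2$, one coordinate $J>k$ has the path $\mathbf b$, and all others vanish. For every estimator $\hat J$ there is such a model with $\mathbb P(\hat J=J)\le1/3$.*

Taking $\mathbf b$ constant on the last $N$ steps and zero before gives the scale $\tau_*\sqrt{\log(p-k)/N}$. The case $N=n$ settles the selection of constant features.

**Corollary 4.2 (Minimax Signal Strength).** *Fix $K,\Lambda,A\ge1$ and $\kappa\ge3$. Suppose that $p\ge\max\{2k,512\}$, $n\le p^A$, $R\ge\tau_*\sqrt{2kL}$, and that (6) holds. Consider all models satisfying (A1)–(A3), $\lambda_{\max}(\boldsymbol\Sigma)\le\Lambda$ and $\boldsymbol\beta\in\mathcal B(\omega,R)$.*

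*Call $b>0$ attainable if some procedure, with probability at least $2/3$ in each of these models, selects every constant coefficient of magnitude at least $b$ and no identically zero feature. Then*

$$\inf\{b:\ b\text{ is attainable}\}\asymp\tau_*\sqrt{\frac{\log p}n},$$

*with constants depending only on $K,\Lambda,A,\kappa$. OFF attains this order without knowing $\omega$.*

For $R=\tau_*\sqrt{2kL}$, condition (6) becomes $n\ge\max\{4N_0,2k^2L^2\}$, so the result covers $p\gg n$.

**Remark 4.1.** Some stability of the feature distribution is necessary. Let $x_{t1},x_{t2}$ be independent signs, let the $\beta_{t1}$ be i.i.d. Laplace with scale $\delta$, and let $\beta_{t2}=\delta/2$. Then $y_t=x_{t1}T_t+\epsilon_t$, where $T_t=\beta_{t1}+(\delta/2)x_{t1}x_{t2}$.

Conditionally on $(\beta_{t1})$, the second feature has a nonzero constant coefficient. Conditionally on $(T_t)$, it has coefficient zero, and the feature correlation varies over time within $\pm\tanh(1/2)$. Both descriptions give the same data, so no sample size separates them.

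## 5 Discussion

In the setting studied here, the conflict between adaptation and weak-signal recovery comes from sharing one forgetting factor among all features. Once each feature has its own window, the remaining cost of drift is the increase from $\sigma$ to $\tau_*$. Condition (4) can be read as a count of unknowns. Feature $j$ introduces one new unknown every $N_j$ steps, while the stream supplies one equation per step.

The results have several limitations. The features must be bounded and identically distributed, so the Gaussian design of Sun et al. is not covered as stated. The bounds $K$, $\kappa$ and $R$ must be known. The burn-in and the dependence on $K$ are not claimed to be optimal. For windows shorter than the burn-in, the noise level $\tau_{[1,n]}$ is guaranteed at most times, not at all times. The numerical constants are large, and no experiments are reported.

## Supplementary Material

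### S1 Two Martingale Inequalities

**Lemma S1.** *Let $Y_i\in[0,B]$ be adapted and let $I$ be a fixed interval. Each of the following holds with probability at least $1-e^{-L}$:*

$$\sum_IY_i\le2\sum_I\mathbb E_{i-1}Y_i+BL,\qquad\sum_IY_i\ge\frac12\sum_I\mathbb E_{i-1}Y_i-BL.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Apply Markov's inequality to the resulting exponential supermartingales. ∎

**Lemma S2.** *Suppose that $\mathbb EU=0$, $U^2\le2Q$ and $\mathbb EQ^2\le\kappa(\mathbb EQ)^2<\infty$. Then $\mathbb E\exp(\lambda U-72\kappa\lambda^2Q)\le1$ for every real $\lambda$.*

*Proof.* By scaling, take $\lambda=1$.

Suppose first that $\mathbb EQ\le1/(18\kappa)$. The variable $X=U-3Q$ is at most $1/6$, and $X^2\le4Q+18Q^2$. Hence

$$e^X\le1+X+0.6X^2\le1+U-0.6Q+10.8Q^2.$$

The expectation of the right side is at most 1.

Otherwise, the Paley–Zygmund inequality gives $Q\ge1/(36\kappa)$ with probability at least $1/(4\kappa)$. Since $U-36\kappa Q\le1/(72\kappa)$,

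$$\mathbb Ee^{U-72\kappa Q}\le e^{1/(72\kappa)}\,\mathbb Ee^{-36\kappa Q}\le e^{1/(72\kappa)}\Big(1-\frac{1-e^{-1}}{4\kappa}\Big)\le1.\qquad∎$$

### S2 Proof of Proposition 4.1

Let $\mathbf u$ attain the minimum in (3). It is deterministic. Put $G=8K$, $\mathbf e_i=\mathbf u_i-\mathbf w_i$ and $\xi_i=y_i-\mathbf x_i^T\mathbf u_i$. Sums over $i$ run over $I$, whose first point is $a$.

On $\mathcal N$ we have $|r_i|,|\xi_i|\le3R$. Also $|g_{ij}|\le2|r_i|$, so all $z_{ij}$ and $\mu_j^\alpha$ lie in $[-Z,Z]$.

**Step 1: reduction to scalar problems.** We claim that

$$r_i\mathbf x_i^T\mathbf e_i\le\mathbf g_i^T(\mathbf u_i-\mathbf v_i).$$

This is an equality if $\|\mathbf v_i\|_1\le R$. Otherwise it follows from

$$r_i\mathbf x_i^T(\mathbf v_i-\mathbf w_i)\le|r_i|(\|\mathbf v_i\|_1-R)\le|r_i|\operatorname{sign}(\mathbf v_i)^T(\mathbf v_i-\mathbf u_i).$$

Expanding $\mathbf z_i=\mathbf w_i+G\mathbf g_i$ gives

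$$\|\mathbf v_i-\mathbf z_i\|^2-\|\mathbf u_i-\mathbf z_i\|^2\ge2G\,\mathbf g_i^T(\mathbf u_i-\mathbf v_i)-\|\mathbf e_i\|^2.$$

Moreover, $2r_i\mathbf x_i^T\mathbf e_i=r_i^2+(\mathbf x_i^T\mathbf e_i)^2-\xi_i^2$. With $\mathrm{Reg}_j=\sum_i\{(v_{ij}-z_{ij})^2-(u_{ij}-z_{ij})^2\}$, we obtain

$$G\sum_i\{r_i^2+(\mathbf x_i^T\mathbf e_i)^2-\xi_i^2\}-\sum_i\|\mathbf e_i\|^2\le\sum_j\mathrm{Reg}_j.\tag{7}$$

**Step 2: one running average.** Fix $j$ and $\alpha\in(0,1/2]$, and omit them from the notation. Let $\mu_i$ be the average before update $i$. Put $d_i=\mu_i-u_i$ and $d_i^+=\mu_{i+1}-u_i$. Direct expansion gives

$$(\mu_i-z_i)^2-(u_i-z_i)^2=-d_i^2+\frac{d_i^2-(d_i^+)^2}\alpha+\alpha(\mu_i-z_i)^2.$$

For $i>a$ we have $d_{i-1}^+=d_i+(u_i-u_{i-1})$, so

$$-d_i^2+\frac{d_i^2-(d_{i-1}^+)^2}\alpha\le\frac{(u_i-u_{i-1})^2}{\alpha^2}.$$

Summing, and using $d_a=-u_a$ and $(1-\alpha)^{-1}\le1+2\alpha\le2$, yields

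$$\sum_i(\mu_i-z_i)^2\le(1+2\alpha)\sum_i(u_i-z_i)^2+\frac{2V_j}{\alpha^2}+\frac{2u_a^2}\alpha.\tag{8}$$

**Step 3: mixing.** On $[-Z,Z]$ the square loss is $1/(8Z^2)$-exp-concave. The loss of the weighted mean therefore exceeds that of any one running average by at most $8Z^2\log(1/\text{initial weight})$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

If $u_{ij}=0$ throughout $I$, compare with $\alpha=0$ to get $\mathrm{Reg}_j\le16Z^2/p$.

For the other $k'=k(\mathbf u)$ coordinates, put $q_j=V_j^{1/3}/\sum_lV_l^{1/3}$, with $0/0=0$. Let $\alpha_j$ be the largest power of two not exceeding $(q_j+1/k')/(64G)$. Then

$$\sum_j\alpha_j\le\frac1{32G},\qquad\alpha_j\ge\frac{q_j+1/k'}{128G}\ge\frac1{1024Kp}\ge2^{-L}.$$

Use (8), the bound $(u_{ij}-z_{ij})^2\le2e_{ij}^2+8G^2r_i^2$, and $\log(pL)\le L$. This gives

$$\sum_j\mathrm{Reg}_j\le\sum_i\|\mathbf e_i\|^2+\frac G2\sum_ir_i^2+CG^2\Big(\sum_jV_j^{1/3}\Big)^3+CG^2(1+k')R^2L.\tag{9}$$

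**Step 4: conclusion.** Apply Lemma S1 to $(\mathbf x_i^T\mathbf e_i)^2$ and to $\min\{\xi_i^2,9R^2\}$. On $\mathcal N$, outside an event of probability at most $2e^{-L}$,

$$\sum_i(\mathbf x_i^T\mathbf e_i)^2\ge\frac12\sum_i\|\mathbf e_i\|_\Sigma^2-4R^2L,$$

$$\sum_i\xi_i^2\le2\sum_i\big(\sigma^2+\|\boldsymbol\beta_i-\mathbf u_i\|_\Sigma^2\big)+9R^2L.$$

Also $2\|\mathbf e_i\|^2\le(G/4)\|\mathbf e_i\|_\Sigma^2$. Substituting these bounds in (7) and (9), and dividing by $G$, gives

$$\frac12\sum_ir_i^2+\frac14\sum_i\|\mathbf e_i\|_\Sigma^2\le C|I|\tau_I^2.$$

The proposition follows because $\mathbb E_{i-1}r_i^2\le\sigma^2+2\|\boldsymbol\beta_i-\mathbf u_i\|_\Sigma^2+2\|\mathbf e_i\|_\Sigma^2$. ∎

### S3 Proof of Proposition 4.2

Fix $j$. Let $\mathbf a^T$ be row $j$ of $\boldsymbol\Sigma^{-1}$, and put $o=\operatorname{osc}_j(t,N)$ and $\Delta_i=\beta_{ij}-m_{ij}$. The vector $\mathbf m_i$ is determined before observation $i$, and $\tilde r_i=\mathbf x_i^T(\boldsymbol\beta_i-\mathbf m_i)+\epsilon_i$. Hence $\mathbb E_{i-1}[\tilde r_i\,\mathbf a^T\mathbf x_i]=\Delta_i$. Define

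$$U_i=\tilde r_i\,\mathbf a^T\mathbf x_i-\Delta_i,\qquad Q_i=K^2\tilde r_i^2+\Delta_i^2.$$

Since $|\mathbf a^T\mathbf x_i|\le K$, we have $U_i^2\le2Q_i$. Assumptions (A1) and (A2) and $\kappa\ge3$ give $\mathbb E_{i-1}\tilde r_i^4\le\kappa(\mathbb E_{i-1}\tilde r_i^2)^2$. It follows that $\mathbb E_{i-1}Q_i^2\le\kappa(\mathbb E_{i-1}Q_i)^2$, so Lemma S2 applies conditionally.

**The center.** Let $\mathcal V=\{4^lR^2/n:\ l=0,\dots,L\}$. For $V\in\mathcal V$, apply Markov's inequality to the supermartingale from Lemma S2 with $\lambda=\pm\sqrt{L/(72\kappa V)}$. Outside an event of probability at most $2(L+1)e^{-L}$, every $V\in\mathcal V$ with $\sum Q_i\le V$ satisfies

$$\Big|\sum U_i\Big|\le17\sqrt{\kappa LV}.$$

Proposition 3.1 gives $\sum\tilde r_i^2\le4S_r$. On $\mathcal N$ we have $S_r\le9R^2n$, and the same proposition gives $|\Delta_i|\le5R\sqrt n$. Thus $\sum Q_i\le61K^2R^2n^2\le\max\mathcal V$. The smallest admissible $V$ is at most $4\sum Q_i+R^2/n$.

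By Proposition 3.1 again, $|\sum\tilde r_i\,\mathbf a^T\mathbf x_i|\le K\sqrt{2LS_r}$. Combining these bounds,

$$\Big|\sum\Delta_i\Big|\le\sqrt{\kappa L}\,\Big\{69K\sqrt{S_r}+34\Big(\sum\Delta_i^2\Big)^{1/2}+\frac{17R}{\sqrt n}\Big\}.$$

Put $D=|\bar m_j-\beta_{tj}|$. The triangle inequality gives

$$D\le o+\frac1N\Big|\sum\Delta_i\Big|,\qquad\Big(\sum\Delta_i^2\Big)^{1/2}\le\sqrt N\,(o+D)+\sqrt{S_j}.$$

Since $N\ge N_0$, we have $34\sqrt{\kappa L/N}\le1/2$. Therefore $D\le o+h_j/2+(o+D)/2$, which is the first claim.

**The width.** For each $V\in\mathcal V$, apply Lemma S1 to

$$(\mathbf x_i^T\mathbf c_i)^2\,\mathbf 1\{\|\mathbf c_i\|_1^2\le V/L\}\in[0,V/L].$$

This excludes probability at most $(L+1)e^{-L}$, once for all $j$. Take the smallest $V\in\mathcal V$ with $V\ge S_r$. By Proposition 3.1 all the indicators equal one, and

$$\sum\|\mathbf c_i\|_\Sigma^2\le2S_r+2V\le10S_r+2R^2/n.$$

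Next,

$$\Delta_i^2\le K\|\boldsymbol\beta_i-\mathbf m_i\|_\Sigma^2\le2K\,\mathbb E_{i-1}r_i^2+2K\|\mathbf c_i\|_\Sigma^2.$$

The mean minimizes the sum of squared deviations, so $\sqrt{S_j}\le\sqrt N\,o+(\sum\Delta_i^2)^{1/2}$. Insert these bounds in the definition of $h_j$ and use $140\sqrt{\kappa L/N}\le2$. A union bound over $j$ finishes the proof. ∎

### S4 Proof of Theorem 4.1

By (A2), $\mathbb P(\mathcal N^c)\le2ne^{-L}$. Apply Proposition 4.1 to every interval. Apply Proposition 4.2 to every interval of length at least $N_0$, once with the fresh tracker and once with the permanent one. Since $L\ge14$, the total failure probability is at most

$$12pLn^2e^{-L}\le pn^2e^{-L/2}\le(pn)^{-3}.$$

Work on the complementary event, and fix $t$ and $j$. For a listed window $W$, write $o_W=\operatorname{osc}_j(t,|W|)$. Each of its intervals is within distance $3o_W$ of $\beta_{tj}$.

**Part a).** All listed intervals contain zero, so the projections never move the initial value.

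**The clipping rule.** For a closed interval $H$ and real numbers $x$ and $b$,

$$|\operatorname{proj}_H(x)-b|\le\max\{|x-b|,\operatorname{dist}(b,H)\}.$$

Just after projection onto an interval of $W$ with half-width $h$, the error is at most $2h+3o_W$. Every later window $W'$ is contained in $W$, so $o_{W'}\le o_W$. Hence this bound still holds at the end. By Proposition 4.2, for either tracker used on $W$,

$$|\hat\beta_{tj}-\beta_{tj}|\le7o_W+\frac{CK}{|W|}\sqrt{\kappa L\Big(\sum_W\mathcal E_i+\frac{R^2}n\Big)}.\tag{10}$$

Given $N\in[4N_0,t]$, choose $\ell$ with $2^{\ell+1}\le N<2^{\ell+2}$. Some live unit of level $\ell$ has a window $W$ with $2^\ell<|W|\le2^{\ell+1}$. Thus $N/4<|W|\le N$, and $W$ is listed.

**Part b).** Let $I=[t-N+1,t]$ and use the fresh tracker of $W$. By Proposition 4.1,

$$\sum_W\mathcal E_i\le C|W|\tau_W^2\le CN\tau_I^2.$$

Also $R^2/n\le N\tau_I^2$. Now (10) gives (5).

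**Part c).** Use the permanent tracker, and let $\bar{\mathcal E}=n^{-1}\sum_{i\le n}\mathcal E_i$. Proposition 4.1 gives $\bar{\mathcal E}\le C\tau_{[1,n]}^2$.

Call $t$ *bad* if the average of $\mathcal E_i$ over some window ending at $t$ exceeds $\bar{\mathcal E}/\gamma$. Take such a window for the last bad time, and repeat to the left of that window. The chosen windows are disjoint and cover all bad times, so there are at most $\gamma n$ bad times.

At any other time, $\sum_W\mathcal E_i\le N\bar{\mathcal E}/\gamma$. Since $R^2/n\le\tau_{[1,n]}^2$, the claim follows from (10). ∎

### S5 Proof of Corollary 4.1

Label the drifting coordinates $1,\dots,k$, and put $N_j=N_j(\tau_*)$ and $H_j=\min\{\lfloor N_j\rfloor,n\}$. For $j\le k$, let $u_{tj}$ be the average of $\beta_{ij}$ over the $H_j$ times ending at $\max\{t,H_j\}$. For the constant coordinates, let $u_{tj}=\beta_{tj}$. Then $\|\mathbf u_t\|_1\le R$ and $k(\mathbf u)\le2k$.

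By Jensen's inequality,

$$\sum_t(\beta_{tj}-u_{tj})^2\le\frac2{H_j}\sum_{1\le d<H_j}n\,\omega_j(d)^2\le\frac{2n\tau_*^2}{N_j}.$$

The increments of $u_{tj}$ are $(\beta_{tj}-\beta_{t-H_j,j})/H_j$ for $t>H_j$, and zero otherwise. If $H_j=n$, they all vanish. Otherwise $H_j\ge N_j/2$. In both cases $V_j\le4n\tau_*^2/N_j^3$.

Using $\sum_j1/N_j\le1$ and (6),

$$\tau_{[1,n]}^2\le\sigma^2+2\Lambda\tau_*^2+4K\tau_*^2+3K\tau_*^2\le(8K+2\Lambda)\tau_*^2.$$

For linear moduli, take $\mathbf u=\boldsymbol\beta$ instead. The approximation term vanishes, and $V_j\le n\delta_j^2=n\tau_*^2/N_j^3$.

The selection statements follow from parts a) and b) of Theorem 4.1 with $N=t=n$. ∎

### S6 Proofs of Theorem 4.2 and Corollary 4.2

The key lemma says that enough slowly varying coefficients mask almost every direction of the response. Its first step is a leave-one-out resolvent argument of the kind used for the Marchenko–Pastur law.

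**Lemma S3.** *Let $\boldsymbol\Pi_j$ be finitely many real circulant orthogonal projections on $\mathbb R^n$, of ranks $n\rho_j\ge1$. Let $\mathbf D_j=\operatorname{diag}(x_{1j},\dots,x_{nj})$ contain independent uniform signs. Put*

$$\mathbf W=\sum_j\mathbf D_j\boldsymbol\Pi_j\mathbf D_j,\qquad\bar\rho=\max_j\rho_j.$$

*If $\sum_j\rho_j\ge30$, then for every $\eta>0$,*

$$\mathbb E(\eta\mathbf I+\mathbf W)^{-1}=g\mathbf I\quad\text{with}\quad g\le\frac32+\frac{\bar\rho^3}\eta.$$

*Proof.* The law of $\mathbf W$ is invariant under conjugation by diagonal sign matrices and by cyclic shifts. Hence $\mathbb E\psi(\mathbf W)$ is a multiple of $\mathbf I$ for every continuous $\psi$ on $[0,\infty)$. The same holds for every partial sum of $\mathbf W$.

**Step 1: if $\sum_j\rho_j\ge9$ and $\eta\ge\bar\rho$, then $g\le1$.** Let $\mathbf G=(\eta\mathbf I+\mathbf W)^{-1}$. Given the signs, $\mathbf G$ is the precision matrix of

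$$\mathbf y=\sum_j\mathbf D_j\mathbf f_j+\sqrt\eta\,\boldsymbol\zeta,$$

where $\mathbf f_j\sim N(\mathbf 0,\boldsymbol\Pi_j)$ and $\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I)$ are independent.

Fix $t$. Let $\mathbf B$ be the covariance of $(f_{jt})_j$ given the signs and $(y_s)_{s\ne t}$. It does not depend on $\mathbf x_t$, and $\mathbf B\preceq\operatorname{diag}(\rho_j)\preceq\eta\mathbf I$. The conditional variance of $y_t$ is

$$T=1/G_{tt}=\eta+\mathbf x_t^T\mathbf B\mathbf x_t.$$

Over $\mathbf x_t$, the variable $T$ has mean $\bar T=\eta+\operatorname{tr}\mathbf B$ and variance at most $2\operatorname{tr}(\mathbf B^2)\le2\eta\bar T$. The identity

$$\frac1T=\frac1{\bar T}-\frac{T-\bar T}{\bar T^2}+\frac{(T-\bar T)^2}{\bar T^2T}$$

and $T\ge\eta$ give $\mathbb E_{\mathbf x_t}G_{tt}\le3/\bar T$. By the Cauchy–Schwarz inequality,

$$g\le\mathbb E\frac3{\operatorname{tr}\mathbf B}\le\frac3{(\sum_j\rho_j)^2}\sum_j\mathbb E\frac{\rho_j^2}{B_{jj}}.\tag{11}$$

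Let $\mathbf G_j$ be the resolvent with term $j$ removed from $\mathbf W$, and write $\mathbb E\mathbf G_j=g_j\mathbf I$. The matrix $\mathbf G_j-\mathbf G$ is positive semidefinite, has rank at most $n\rho_j$, and has norm at most $1/\eta$. Therefore $g_j\le g+1$.

Write $\boldsymbol\Pi_j=\mathbf U\mathbf U^T$, where $\mathbf U$ has orthonormal columns. Let $\boldsymbol\phi^T$ be row $t$ of $\mathbf U$, so that $\|\boldsymbol\phi\|^2=\rho_j$. Put $\mathbf M=\mathbf I+\mathbf U^T\mathbf D_j\mathbf G_j\mathbf D_j\mathbf U$. Conditioning on all of $\mathbf y$ can only reduce a Gaussian variance, so

$$B_{jj}\ge\boldsymbol\phi^T\mathbf M^{-1}\boldsymbol\phi\ge\frac{\rho_j^2}{\boldsymbol\phi^T\mathbf M\boldsymbol\phi}.$$

Since $\mathbf G_j$ and $\mathbf D_j$ are independent, $\mathbb E\,\boldsymbol\phi^T\mathbf M\boldsymbol\phi=\rho_j(1+g_j)\le\rho_j(2+g)$. Now (11) gives $g\le(2+g)/3$, that is, $g\le1$.

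**Step 2: arbitrary $\eta$.** Since $\rho_j\le1$, the indices can be split into three groups, each with $\sum\rho_j\ge9$. Write $\mathbf W=\mathbf W_1+\mathbf W_2+\mathbf W_3$ accordingly, and let $\mathbb Ee^{-s\mathbf W_l}=\psi_l(s)\mathbf I$.

Step 1 with $\eta=1/s$ and the inequality $e^{-x}\le1/(1+x)$ give $\psi_l(s)\le1/s$ for $s\le1/\bar\rho$. As $\psi_l$ is nonincreasing,

$$\psi_l(s)\le\min\{1,\max(1/s,\bar\rho)\}\qquad\text{for all }s>0.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{\mathbf A+\mathbf A'}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf A'})$ for symmetric matrices. Apply it twice, each time taking the expectation over the group that is split off. This gives

$$\frac1n\mathbb E\operatorname{tr}e^{-s\mathbf W}\le\psi_1(s)\psi_2(s)\psi_3(s)\le\min\{1,s^{-3}\}+\bar\rho^3.$$

Multiply by $e^{-s\eta}$ and integrate over $s>0$. ∎

**Proof of Theorem 4.2.** We construct a centered Gaussian prior on the first $k$ paths with two properties:

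1. With probability at least $3/4$, the paths satisfy the constraints of the theorem.
2. The covariance $\boldsymbol\Gamma$ of $\mathbf y$ given the features and $J$ depends only on the first $k$ features, and $\mathbb E\boldsymbol\Gamma^{-1}\preceq2\cdot10^8\tau_*^{-2}\mathbf I$.

If $\tau_*\le1000\sigma$, the zero paths have both properties. Assume therefore that $\tau_*>1000\sigma$, and put $N_j=N_j(\tau_*)$. By continuity, $\sum_j1/N_j=1$. Since $\omega_j(N_j)\le N_j\sigma$,

$$N_j^{-3}\le\sigma^2/\tau_*^2,\qquad\text{and in particular }N_j\ge100.\tag{12}$$

*The prior.* Set to zero the paths with $n/N_j<\log(8k)$. They contribute at most $1/2$ to $\sum_j1/N_j$. For each remaining $j$, let $n\rho_j$ be the largest odd integer not exceeding $100n/N_j$. Then

$$99/N_j\le\rho_j\le100/N_j\le1,\qquad30\le\sum_j\rho_j\le100.$$

Let $\boldsymbol\Pi_j$ project onto the Fourier frequencies of $\mathbb Z_n$ with absolute value at most $(n\rho_j-1)/2$. Draw the paths $\mathbf f_j\sim N(\mathbf 0,\nu^2\boldsymbol\Pi_j)$ independently, where $\nu^2=10^{-8}\tau_*^2$.

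*Property 1.* The bound $\mathbb P(\chi_m^2>5m)\le e^{-m}$ shows that, with probability at least $7/8$, every $\|\mathbf f_j\|^2\le5\nu^2n\rho_j$. On this event, Parseval's identity gives

$$\sum_t(f_{j,t+d}-f_{jt})^2\le\min\{2,\pi\rho_jd\}^2\|\mathbf f_j\|^2\le\frac{n\tau_*^2}{N_j}\min\Big\{1,\frac d{N_j}\Big\}^2\le n\,\omega_j(d)^2.$$

The last step uses the two monotonicity properties of $\omega_j$.

With probability at least $7/8$, also $|f_{jt}|\le\nu\sqrt{2\rho_j\log(16nk)}$ for all $j$ and $t$. Since $\sum_j\sqrt{\rho_j}\le10\sqrt k$, this implies $\sum_j\max_t|f_{jt}|\le R/2$.

*Property 2.* Here $\boldsymbol\Gamma=\sigma^2\mathbf I+\nu^2\mathbf W$. Lemma S3 with $\eta=\sigma^2/\nu^2$, together with (12), gives

$$\mathbb E\boldsymbol\Gamma^{-1}\preceq\Big(\frac3{2\nu^2}+\frac{\bar\rho^3}{\sigma^2}\Big)\mathbf I\preceq\frac{2\cdot10^8}{\tau_*^2}\mathbf I.$$

*Testing.* Let $P_J$ be the law of the data under this prior when feature $J$ has the path $\mathbf b$. Let $P_0$ be the law without that feature. As $\mathbf D_J$ is independent of $\boldsymbol\Gamma$,

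$$\mathrm{KL}(P_J\|P_0)=\frac12\mathbb E\,\mathbf b^T\mathbf D_J\boldsymbol\Gamma^{-1}\mathbf D_J\mathbf b\le\frac{10^8\|\mathbf b\|^2}{\tau_*^2}\le\frac{\log(p-k)}{10}.$$

For uniform $J$, Fano's inequality bounds the success probability by $1/10+\log2/\log(p-k)\le0.225$. Conditionally on the event in property 1, it is at most $0.3$. Hence some admissible choice of $J$ and of the paths has success probability at most $1/3$. ∎

**Proof of Corollary 4.2.** The upper bound is Corollary 4.1, because $L\asymp\log p$.

For the lower bound, independent signs satisfy (A1) and have $\lambda_{\max}=1$. The hypotheses give $n\ge2k^2L^2$ and $p-k\ge\max\{p/2,256\}$. Thus Theorem 4.2 applies to the constant path with value $b=\tau_*\sqrt{10^{-9}\log(p-k)/n}$, and its models belong to $\mathcal B(\omega,R)$.

Whenever a procedure succeeds at level $b$, the only feature beyond the first $k$ that it selects is $J$. So neither $b$ nor any smaller value is attainable. ∎
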